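# CONTROL OF FINITE PERTURBED MARKOV CHAINS: $p$ TERMS OF THE OPTIMAL COST BY A RANDOMIZED HOWARD ALGORITHM ON $p+1$ TERMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $w^*$ be the solution of the dynamic programming equation

$$\min_u\,[m^u(\varepsilon)\,w+c^u(\varepsilon)]=(1+\lambda(\varepsilon))\,w$$

for a chain with $n$ states and finitely many controls. The data are analytic in $\varepsilon$, the rate $\lambda$ is of order $\varepsilon^\ell$, and $0\le c=O(\lambda)$. We compute the first $p$ significant terms of $w^*$, and a policy which attains them, by a randomized Howard algorithm which stops with probability one. It rounds to $p+1$ significant terms, whatever $n$ and $\ell$ may be, and it describes a cost vector by $n$ rounded increments. For almost all values of the leading coefficients of the data, one term already gives an exactly optimal policy. For polynomial data we also give a sharp worst-case bound on the number of terms needed for exact optimality. Coefficients are handled in exact real arithmetic.

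## PLAN

1) Introduction
2) Notations and statement of the problem
3) Review of absorbed Markov chains
4) Perturbed Markov chains with $p$ terms
5) Review of the Howard algorithm
6) Control of perturbed Markov chains with $p+1$ terms

## 1. - INTRODUCTION

A Markov chain whose transition probabilities have different orders in $\varepsilon$ moves on several time scales. A discount rate of order $\varepsilon^\ell$ selects one of them. The control problem can then be solved for all small $\varepsilon$ at once, by running the Howard algorithm on series. The price is the length of these series. An error in the dynamic programming equation may be multiplied by $\varepsilon^{-\ell}$ in its solution, so it seems that even the limit of the cost requires more terms on a slower time scale.

The small discount problem without perturbation was treated by Miller-Veinott [12], and the problem with two time scales by Delebecque-Quadrat [6]. Quadrat [15] obtained the complete expansion for $m$ affine in $\varepsilon$, $\lambda=\mu\varepsilon^\ell$ and $c$ of degree $d$. He showed that the lexicographic Howard algorithm needs at most $d+(\ell+2)n$ terms, and he remarked that a much smaller number should suffice. Following Jeroslow [11], Altman-Avrachenkov-Filar [4] compute with exact rational functions, and Filar-Altman-Avrachenkov [7] with Laurent series. Tight degree bounds for the unperturbed problem are in Allamigeon-Gaubert-Grand-Clément-Katz [3].

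Computation with leading terms only is known for uncontrolled chains, see Wicks-Greenwald [18], and for linear programs with generic exponents, see Allamigeon-Benchimol-Gaubert-Joswig [2]. In floating point, Frederiksen-Miltersen [8] evaluate single policies and quantify over all of them. The work closest to our Theorem 2 is Asadi-Chatterjee [5], who show that the optimal cost has a short certificate, obtained by rounding the gaps between its components. That certificate is built from the exact solution.

In this paper the Howard algorithm itself is run on short series.

- To obtain $p$ significant terms of the optimal cost, it is enough to work with $p+1$ terms, the last term of the data being drawn at random (Theorem 3, the main result). Thus two terms give the limit cost on any time scale. Nothing is assumed about the recurrent classes or the degrees, and no method can read fewer than $p$ terms of the data.
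- For almost all leading coefficients, one term gives an exactly optimal policy (Theorem 4 (i)).
- For exact optimality in every problem of the class of [15] with $\ell\ge1$, the number $d+(\ell+2)n$ can be replaced by $d+\ell(n-1)+1$. For $n\ge2$ it cannot be reduced further (Theorem 4 (ii), (iii)).

So the reduction expected in [15] is impossible for exact optimality in the worst case, while in the first two situations the number of terms depends neither on $n$ nor on $\ell$. These results concern precision and the cost of one iteration. No polynomial bound on the number of iterations is claimed.

We borrow three ideas:

- elimination without subtraction, due to Grassmann-Taksar-Heyman [9] (see also [1]), with the stability under relative errors studied by O'Cinneide [13] and Solan [17];
- the interpretation of a residual as a perturbation of the data, due to Oettli-Prager [14];
- the random perturbation of the data which makes rounded sign tests reliable, used in geometry by Halperin-Shelton [10].

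The new tool is Theorem 1. It evaluates a policy with $p$ terms in such a way that the result is the *exact* cost of a nearby chain. Ordinary elimination gives each component accurately, but it does not have this property.

## 2. - NOTATIONS AND STATEMENT OF THE PROBLEM

**2.1. -** $\mathbb K$ is the field of convergent real Laurent series in $\varepsilon$ with finitely many negative powers.

- $a>0$ means that $a(\varepsilon)>0$ for small $\varepsilon>0$. This is the lexicographic order on the coefficients. Absolute values and minima refer to this order.
- $v(a)$ is the valuation of $a$, with $v(0)=+\infty$.
- $a=O(b)$ means $v(a)\ge v(b)$. Note that $v(\sum|a_i|)=\min v(a_i)$.
- For an integer $p\ge1$, a *$p$-number* is a series whose terms lie within $p$ consecutive orders. It is stored as one integer and $p$ reals.
- $[a]_p$ is the sum of the first $p$ *significant terms* of $a$, those of orders $v(a),\dots,v(a)+p-1$. We set $[0]_p=0$.
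- $a\equiv_p b$ means $[a]_p=[b]_p$, that is, $a-b=O(\varepsilon^pb)$. For families it is understood entry by entry.

The relation $\equiv_p$ is preserved by products and quotients, and by finite sums and minima of nonnegative elements.

For elements $a_i$ of arbitrary signs, the *short sum* $S_p(a_i)$ consists of the terms of $\sum a_i$ of orders $r,\dots,r+p-1$, where $r=\min v(a_i)$. It is zero if all the $a_i$ are zero. The position of this window is fixed before any cancellation takes place. Hence $S_p(a_i)$ depends only on the $[a_i]_p$. It is either zero or of the sign of $\sum a_i$, and

$$S_p(a_i)=\sum a_i+O\Big(\varepsilon^p\sum|a_i|\Big).\tag{2.1}$$

An *operation* is an arithmetic operation or a comparison on real coefficients or integer exponents. The letter $C$ denotes absolute constants. A rounded sum, product or quotient of two $p$-numbers costs at most $Cp^2$ operations.

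**2.2. -** The control problem is given by:

- a state space $\mathcal X$ with $n$ elements, and a finite ordered control set $\mathcal U$;
- matrices $m^u$ with entries in $\mathbb K$, stochastic for small $\varepsilon>0$;
- a discount rate $\lambda\in\mathbb K$, with $\lambda>0$ and $v(\lambda)=\ell\ge0$;
- costs $c^u_x\in\mathbb K$, with $c^u_x\ge0$ and $v(c^u_x)\ge\ell$, which is the normalization of [15].

Its Hamiltonian and its dynamic programming equation are

$$h^u_x(w)=[m^uw+c^u-(1+\lambda)w]_x,\qquad \min_u h^u_x(w)=0\quad(x\in\mathcal X).\tag{2.2}$$

**2.3. -** We write $h$ in terms of differences. Choose an integer $R\ge1$ with $2c^u_x\le R\lambda$ for all $x,u$. Let $\bar{\mathcal X}=\mathcal X\cup\{\bot,\top\}$. A *cost vector* is a vector $w\in\mathbb K^{\bar{\mathcal X}}$ with $w_\bot=0$ and $w_\top=R$. For $x\in\mathcal X$ put

$$q^u_{xx}=0,\qquad q^u_{xy}=m^u_{xy}\ \ (y\in\mathcal X\setminus\{x\}),\qquad q^u_{x\top}=c^u_x/R,\qquad q^u_{x\bot}=\lambda-c^u_x/R.\tag{2.3}$$

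Since $q^u_{x\bot}\ge\lambda/2$, the first $p$ significant terms of the data determine $[q]_p$. We have

$$h^u_x(w)=\sum_{y\in\bar{\mathcal X}}q^u_{xy}(w_y-w_x).\tag{2.4}$$

More generally, a *system of rates* is any family $q^u_{xy}\ge0$ in $\mathbb K$ with $q^u_{xx}=0$ and $q^u_{x\bot}>0$. Its Hamiltonian is defined by (2.4) for all $w\in\mathbb K^{\bar{\mathcal X}}$. We also define

$$\sigma^u_x(w)=\sum_y q^u_{xy}|w_y-w_x|,\qquad h^{u,p}_x(w)=S_p\big(q^u_{xy}(w_y-w_x),\ y\in\bar{\mathcal X}\big).\tag{2.5}$$

We call $h^{u,p}$ the *short Hamiltonian*. It vanishes at $x$ if and only if $h^u_x(w)=O(\varepsilon^p\sigma^u_x(w))$.

**2.4. -** We shall replace (2.2) by the *short equation*

$$\min_u h^{u,p}_x(w)=0\qquad(x\in\mathcal X).\tag{2.6}$$

Our aim is to show that it determines $p$ significant terms of the optimal cost, and to solve it without computing long expansions.

## 3. - REVIEW OF ABSORBED MARKOV CHAINS

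In parts 3 and 4 there is no control, and we drop the index $u$.

Let $\{\bot,\top\}\subset B\subset\bar{\mathcal X}$ and $F=\bar{\mathcal X}\setminus B$. Let $A$ be the matrix indexed by $F$ with $A_{xx}=\sum_{y\in\bar{\mathcal X}}q_{xy}$ and $A_{xy}=-q_{xy}$ for $y\ne x$.

Take $z\in F$. The Schur complement of $A_{zz}>0$ is the matrix of the same form built on $F\setminus\{z\}$ from the rates

$$\hat q_{xy}=q_{xy}+q_{xz}q_{zy}/A_{zz}\qquad(y\notin\{x,z\}).\tag{3.1}$$

If $\hat G$ is its inverse, then $G=A^{-1}$ agrees with $\hat G$ on $F\setminus\{z\}$, and

$$G_{xz}=\frac{\sum_{y\in F\setminus\{z\}}\hat G_{xy}q_{yz}}{A_{zz}}\quad(x\ne z),\qquad G_{zy}=\frac{\delta_{zy}+\sum_{x\in F\setminus\{z\}}q_{zx}G_{xy}}{A_{zz}}\quad(y\in F).\tag{3.2}$$

By induction, $\det A>0$, $G\ge0$ and $G_{zz}\ge1/A_{zz}$.

For $b\in B$, the absorption probabilities are $\pi_{xb}=\sum_{z\in F}G_{xz}q_{zb}$ if $x\in F$, and $\pi_{xb}=\delta_{xb}$ if $x\in B$. None of these formulas contains a subtraction. Hence $[G]_p$ and $[\pi]_p$ depend only on $[q]_p$, and they are computed in at most $Cn^3p^2$ operations.

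For every $f\in\mathbb K^{\bar{\mathcal X}}$, multiplication of $h(f)$ by $G$ gives

$$\sum_{b\in B}\pi_{xb}f_b-f_x=\sum_{z\in F}G_{xz}h_z(f)\qquad(x\in F).\tag{3.3}$$

In particular $\sum_b\pi_{xb}=1$. Call $f$ *harmonic off $B$* if $h_z(f)=0$ for all $z\in F$. Given values on $B$ have exactly one such extension, namely $f_x=\sum_b\pi_{xb}f_b$. The *cost* of the chain is the cost vector which is harmonic off $\{\bot,\top\}$.

Let us add a state $x\in F$ to $B$. Put $g_y=G_{yx}/G_{xx}$ on $F$ and $g=0$ on $B$. This vector is harmonic off $B\cup\{x\}$, with $g_x=1$ and $h_x(g)=-1/G_{xx}$. Hence $0\le g\le1$, that is,

$$G_{yx}\le G_{xx}.\tag{3.4}$$

If $f$ is harmonic off $B$, $f'$ is harmonic off $B\cup\{x\}$, and $f'=f$ on $B$, then uniqueness gives

$$f'=f+(f'_x-f_x)\,g,\qquad h_x(f')=-(f'_x-f_x)/G_{xx}.\tag{3.5}$$

When $f\ge0$, the choice $f'_x=0$ makes $f'\ge0$. Thus

$$g_yf_x\le f_y\quad\text{for every } f\ge0 \text{ harmonic off } B.\tag{3.6}$$

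Finally we recall the argument of [14], in the form which we need.

**Lemma 1.** *If $t=h_x(w)+O(\varepsilon^p\sigma_x(w))$, there are rates $q'_{xy}\equiv_p q_{xy}$ such that $\sum_yq'_{xy}(w_y-w_x)=t$.*

*Proof.* If $\sigma_x(w)=0$, take $q'=q$. Otherwise put $\theta=(t-h_x(w))/\sigma_x(w)=O(\varepsilon^p)$ and $q'_{xy}=q_{xy}\,(1+\theta\operatorname{sign}(w_y-w_x))$. ∎

## 4. - PERTURBED MARKOV CHAINS WITH $p$ TERMS

We look for a cost vector $w$ such that $h^p_x(w)=0$ at every state. Its components are fixed one at a time, each as an earlier component plus a $p$-number. The order in which they are fixed is essential.

**4.1. - The construction.** We start with $B=\{\bot,\top\}$. At each stage the values $w_b$, $b\in B$, are already fixed. We denote by $F$, $G$, $\pi$ the objects of part 3, and by $f$ the harmonic extension of these values. The vector $f$ is used only in the proof.

For each $y\in\bar{\mathcal X}$ choose $b(y)\in B$ with $v(\pi_{y\,b(y)})=0$. This is possible because the $\pi_{yb}$ are nonnegative and sum to $1$. Put

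$$\rho_y=\sum_{b\in B}\pi_{yb}\,|w_b-w_{b(y)}|,\qquad \tilde f_y=w_{b(y)}+S_p\big(\pi_{yb}(w_b-w_{b(y)}),\ b\in B\big).\tag{4.1}$$

The last addition is exact. On $B$ we have $\rho_y=0$ and $\tilde f_y=w_y$. By (2.1),

$$\tilde f_y-f_y=O(\varepsilon^p\rho_y).\tag{4.2}$$

Let $r=\min_yv(\rho_y)$. If $r=+\infty$, let $x$ be any state of $F$. Otherwise let $\bar f_y$ be the sum of the terms of $\tilde f_y$ of order at most $r$, so that

$$\bar f_y=f_y+O(\varepsilon^{r+1}).\tag{4.3}$$

In this case let $x$ be a state $z\in F$ which minimizes the valuation of

$$\kappa_z=G_{zz}\,\sigma_z(\bar f).\tag{4.4}$$

In both cases we set $w_x=\tilde f_x$ and add $x$ to $B$.

After $n$ stages $w$ is complete. Below, $w$ denotes this final vector, $x$ is the state chosen at the stage under study, and a prime refers to the situation just after that stage.

**4.2. - Effect of the later roundings.** For $a\in\mathbb K$ put

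$$\Phi_y(a)=\sum_{b\in B}\pi_{yb}\,|w_b-a|.$$

The vector $\Phi(a)$ is nonnegative and harmonic off $B$. We have $\rho_y\le\Phi_y(a)+|a-w_{b(y)}|$ and $|a-w_{b(y)}|\le\Phi_y(a)/\pi_{y\,b(y)}$. Therefore

$$\rho_y=O(\Phi_y(a))\quad\text{for every } a.\tag{4.5}$$

Let $e=w_x-f_x$ be the error made at this stage. By (4.2) and (4.5), $e=O(\varepsilon^p\Phi_x(a))$. Then (3.5) and (3.6) give

$$f'_y-f_y=e\,g_y=O(\varepsilon^p\Phi_y(a)).\tag{4.6}$$

Moreover $\Phi'_x(a)=|w_x-a|\le|f_x-a|+|e|\le\Phi_x(a)+|e|$. Applying (3.5) to $\Phi(a)$, we obtain

$$0\le\Phi'_y(a)\le\Phi_y(a)+|e|\,g_y=O(\Phi_y(a)).\tag{4.7}$$

After the last stage the harmonic extension is $w$ itself. We sum (4.6) over the remaining stages and use (4.7). This shows that, at every stage and for all $y$ and $a$,

$$w_y-f_y=O(\varepsilon^p\Phi_y(a)).\tag{4.8}$$

The same relation holds trivially after the last stage.

**4.3. - Upper bound for the residual at $x$.** Since $w_x=f'_x$,

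$$h_x(w)=h_x(f')+\sum_yq_{xy}(w_y-f'_y).\tag{4.9}$$

By (3.5) and (4.2), the first term is $-e/G_{xx}=O(\varepsilon^p\rho_x/G_{xx})$.

For the second term we use (4.8) just after the present stage, with $a=w_x$. Since $\Phi'_x(w_x)=0$, formula (3.5) gives

$$\sum_yq_{xy}\Phi'_y(w_x)=h_x(\Phi'(w_x))=\Phi_x(w_x)/G_{xx}.$$

By (4.1), $\Phi_x(w_x)\le\rho_x+|w_x-w_{b(x)}|=O(\rho_x)$. So the second term of (4.9) has the same bound as the first, and

$$G_{xx}\,h_x(w)=O(\varepsilon^p\rho_x).\tag{4.10}$$

If $r=+\infty$, this gives $h_x(w)=0$. From now on $r$ is finite.

**4.4. - Lower bound for $\sigma_x(w)$.** Here we use the choice of $x$. Take $y_0\in F$ with $v(\rho_{y_0})=r$, and put $\varphi_y=|\bar f_y-\bar f_{y_0}|$. The triangle inequality gives $h_z(\varphi)\le\sigma_z(\bar f)$. Hence, by (3.3) and (3.4),

$$\sum_{b\in B}\pi_{y_0b}\,|\bar f_b-\bar f_{y_0}|=\sum_{z\in F}G_{y_0z}h_z(\varphi)\le\sum_{z\in F}\kappa_z.$$

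By (4.3) the left side equals $\Phi_{y_0}(\bar f_{y_0})+O(\varepsilon^{r+1})$. By (4.5) its valuation is therefore at most $r$. It follows that $v(\kappa_x)\le r$.

Now (4.8) with $a=w_{b(y)}$ gives $w_y-f_y=O(\varepsilon^p\rho_y)=O(\varepsilon^{r+1})$. Together with (4.3), this gives

$$w_y-w_x=\bar f_y-\bar f_x+O(\varepsilon^{r+1}).$$

The difference $\bar f_y-\bar f_x$ is either zero or of valuation at most $r$. In both cases it is $O(w_y-w_x)$. Thus $\sigma_x(\bar f)=O(\sigma_x(w))$, and

$$v\big(G_{xx}\,\sigma_x(w)\big)\le v(\kappa_x)\le r\le v(\rho_x).\tag{4.11}$$

From (4.10) and (4.11) we get $h_x(w)=O(\varepsilon^p\sigma_x(w))$. Every state is chosen at some stage, so this holds on all of $\mathcal X$.

**4.5. - Number of operations.** Each of $w_b$, $\tilde f_y$, $\bar f_y$ has at most $np+1$ monomials, which we list by increasing exponent. The first $p$ significant terms of a difference of two such lists are found by merging, in at most $Cnp$ operations. A stage needs at most $Cn^2$ such differences, and one computation of $[G]_p$ and $[\pi]_p$. Only the valuations of $\rho$ and $\kappa$ are needed. So a stage costs at most $Cn^3p^2$ operations.

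With Lemma 1, we have established the following result.

**Theorem 1.** *For every uncontrolled system of rates $q$ and every $p\ge1$, the construction 4.1 reads only $[q]_p$ and uses at most $Cn^4p^2$ operations. It returns a cost vector $w$, described by $n$ increments $w_x-w_{b(x)}$ which are $p$-numbers, such that*

$$h^p_x(w)=0\qquad(x\in\mathcal X).$$

*Consequently $w$ is the exact cost of a system of rates $q'\equiv_p q$.*

**Example.** State 1 leads to state 2, which is absorbing. Take $c_1=0$, $c_2=\lambda=\varepsilon^\ell$, $R=2$ and $p\le\ell$. The cost is $(1/(1+\lambda),\,1)$.

Ordinary elimination with $p$ terms returns $(1,1)$. For this vector $h_1=-\lambda$ and $\sigma_1=\lambda$, so it is not the cost of any system $q'\equiv_p q$.

The construction finds $\kappa_1=\lambda/(1+\lambda)$ and $\kappa_2=1$. It fixes $w_2=1$ first, and then $w_1=w_2-\varepsilon^\ell$. Now $h_1=\lambda^2$, while $\sigma_1$ is of order $\lambda$, as required.

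## 5. - REVIEW OF THE HOWARD ALGORITHM

Let $q$ be a controlled system of rates. A policy $s\in\mathcal U^{\mathcal X}$ defines an uncontrolled system. We denote its Hamiltonian by $h^s$, its cost by $w^s$, and its matrices for $B=\{\bot,\top\}$ by $A^s$ and $G^s$. By (3.3), every cost vector $w$ satisfies

$$w^s-w=G^s\,h^s(w)\quad\text{on }\mathcal X.\tag{5.1}$$

The exact algorithm repeats two steps.

*Step 1:* Compute $w^s$.

*Step 2:* At each $x$ where $\min_uh^u_x(w^s)<0$, replace $s_x$ by the first minimizing control. Stop if there is no such $x$.

Suppose that $s'\ne s$ is obtained from $s$ by switching only to controls with $h^u_x(w^s)<0$. Then (5.1) gives $w^{s'}\le w^s$ and $w^{s'}\ne w^s$. So any sequence of such changes is finite, and the algorithm stops at a solution of $\min_uh^u_x(w)=0$.

By (5.1) again, any solution of this equation is at most $w^s$ for every $s$, with equality if $s$ attains the minima. The solution is therefore unique, and equal to $w^*=\min_sw^s$. We call $s$ *optimal* if $w^s=w^*$. For the rates (2.3), such a policy is optimal in the usual sense for all small $\varepsilon>0$, since only finitely many inequalities are involved.

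We have $w^s_x=R\,\pi_{x\top}$, and the formulas of part 3 contain no subtraction. Taking minima, we get the series form of the continuity property of [17]:

$$q'\equiv_p q\ \Longrightarrow\ w^s(q')\equiv_p w^s(q)\ \text{ for all } s,\quad\text{and}\quad w^*(q')\equiv_p w^*(q).\tag{5.2}$$

The tests of Step 2 are polynomial in the rates. Write $h^u_x(w)=Rq^u_{x\top}-a^u_x\,w|_{\mathcal X}$, where $a^u_x$ is row $x$ of $A$ under the control $u$. The Schur formula gives

$$P_{s,x,u}(q):=\det\begin{pmatrix}A^s&Rq^s_{\cdot\top}\\ a^u_x&Rq^u_{x\top}\end{pmatrix}=\det A^s\cdot h^u_x(w^s),\qquad\det A^s>0.\tag{5.3}$$

Each row of this determinant is linear in the rates of one state-control pair.

## 6. - CONTROL OF PERTURBED MARKOV CHAINS WITH $p+1$ TERMS

We first show that no factor $\varepsilon^{-\ell}$ is lost in the short equation.

**Theorem 2.** *For every system of rates and every $p\ge1$, equation (2.6) has a solution. Every cost vector $w$ which solves it satisfies $w\equiv_p w^*$. Every policy $s$ which attains the minima for such a $w$ satisfies $w^s\equiv_p w^*$.*

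*Proof.* A short sum is zero or has the sign of the full sum. Hence $w^*$ solves (2.6).

Let $w$ be any cost vector. By (2.1) and Lemma 1, applied to each pair $(x,u)$, there is a system $q'\equiv_p q$ such that

$$h^u_x(q';w)=h^{u,p}_x(q;w)\quad\text{for all } x,u.\tag{6.1}$$

If $w$ solves (2.6) and $s$ attains the minima, it follows that $w=w^s(q')=w^*(q')$. We conclude by (5.2). ∎

The *Howard algorithm with $k$ terms* is defined as follows.

*Step 1:* Compute a cost vector $w$ for the policy $s$ by Theorem 1, with $k$ in place of $p$.

*Step 2:* At each $x$ where $\min_uh^{u,k}_x(w)<0$, replace $s_x$ by the first minimizing control. Stop if there is no such $x$.

At each iteration, (6.1) provides a system $q'\equiv_k q$. Theorem 1 gives $h^{s_x,k}_x(w)=0$ for all $x$, so $w=w^s(q')$. Hence the numbers compared in Step 2 are

$$h^{u,k}_x(q;w)=P_{s,x,u}(q')\,/\det A^s(q').\tag{6.2}$$

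The system $q'$ changes from one iteration to the next, so the monotonicity argument of part 5 does not apply. We restore it with one random term.

Let $E$ be the set of indices $j=(x,u,y)$ of the nonzero rates. For $\xi\in\mathbb R^E$ put

$$q^\xi_j=[q_j]_p+\xi_j\,\varepsilon^{v(q_j)+p}\qquad(j\in E),\tag{6.3}$$

and leave the other rates equal to zero. This is a system of rates made of $(p+1)$-numbers, and $q^\xi\equiv_p q$.

**Theorem 3.** *Let $q$ be a system of rates, for instance that of a problem 2.2, and let $p\ge1$. Apply the Howard algorithm with $p+1$ terms to $q^\xi$, from any initial policy.*

*(i) There is a nonzero real polynomial $\Pi$, of degree at most $n(n+1)|\mathcal U|^{n+2}$, with the following property. If $\Pi(\xi)\ne0$, the algorithm produces the same policies as the exact Howard algorithm for $q^\xi$. In particular, it stops with probability one when $\xi$ has a density.*

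*(ii) For every $\xi$, if the algorithm stops, its last vector $w$ solves (2.6) for $q$. This vector and the last policy $s$ satisfy*

$$w\equiv_p w^*(q),\qquad w^s(q)\equiv_p w^*(q).$$

*(iii) An iteration uses at most $C(n^4+n^2|\mathcal U|)\,p^2$ operations, whatever the valuations and degrees of the data.*

*Proof.* (i) Let $P=P_{s,x,u}-P_{s,x,u'}$, and consider $Q(\xi)=P(q^\xi)$. This is a polynomial in $\xi$ of degree at most $n+1$, with coefficients in $\mathbb K$.

Suppose first that $Q\ne0$, and let $\alpha$ be the least valuation of its coefficients. Then

$$Q=\varepsilon^\alpha\,(Q_0+\varepsilon Q_1),$$

where $Q_0$ is a nonzero real polynomial and the coefficients of $Q_1$ have nonnegative valuations.

A system $q'\equiv_{p+1}q^\xi$ is of the form (6.3), with $\xi$ replaced by a vector $\xi'\in\mathbb K^E$ such that $\xi'=\xi+O(\varepsilon)$. Therefore

$$P(q')=Q(\xi')=\varepsilon^\alpha\,\big(Q_0(\xi)+O(\varepsilon)\big).\tag{6.4}$$

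If $Q_0(\xi)\ne0$, then $P(q')$ has the sign of $P(q^\xi)$ for all these systems $q'$ at once. This holds however large $\alpha$ is. If $Q=0$, both values are zero.

Let $\Pi$ be the product of the polynomials $Q_0$ over all $(s,x,u,u')$ for which $Q\ne0$. There are at most $n|\mathcal U|^{n+2}$ factors. Suppose that $\Pi(\xi)\ne0$, and apply (6.2) to $q^\xi$ with $k=p+1$. At every iteration, the differences

$$h^{u,p+1}_x(q^\xi;w)-h^{u',p+1}_x(q^\xi;w)\qquad\text{and}\qquad h^u_x\big(q^\xi;w^s(q^\xi)\big)-h^{u'}_x\big(q^\xi;w^s(q^\xi)\big)$$

have the same sign, zero included. Comparison with zero is the case $u'=s_x$. So the two algorithms take the same decisions, and the exact one stops by part 5.

(ii) Since $q^\xi\equiv_p q$, the number $h^{u,p}_x(q;w)$ is obtained from $h^{u,p+1}_x(q^\xi;w)$ by deleting the last order of the window. This deletion keeps a nonnegative number nonnegative, and it keeps zero equal to zero. So at the end $w$ solves (2.6) for $q$, and $s$ attains the minima. Theorem 2 applies.

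(iii) Step 1 is counted in Theorem 1. Step 2 needs the differences $[w_y-w_x]_{p+1}$, found as in 4.5, and at most $Cn^2|\mathcal U|$ rounded products and sums. ∎

It remains to see how many terms give an exactly optimal policy, and with it the complete expansion $w^*=w^s$. Part (ii) below extends to perturbed chains the degree count known in the unperturbed case, for which see [3].

**Theorem 4.** *Consider the problems 2.2.*

*(i) Fix $\lambda$, and fix the valuations, finite or not, of the costs $c^u_x$ and of the entries $m^u_{xy}$ with $y\ne x$. Suppose that the leading coefficients of the nonzero ones lie outside a certain set of Lebesgue measure zero. Then, whatever the other coefficients, the Howard algorithm with one term, applied to (2.3), stops at an optimal policy.*

*(ii) Let $m$ and $\lambda$ be polynomials of degree at most $D$, and $c$ a polynomial of degree at most $d$. Put*

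$$\eta=d+(n-1)D+1.$$

*Every comparison in the exact Howard algorithm is decided by the terms of orders $0,\dots,\eta-1$. Every policy with $w^s\equiv_\eta w^*$ is optimal. In particular, Theorem 3 with $p=\eta$ gives an optimal policy.*

*(iii) For all $n\ge2$ and $d\ge\ell\ge1$ there is a problem with $\lambda=\varepsilon^\ell$, $m$ of degree at most one and $D=\ell$, for which the first two assertions of (ii) fail with $\eta-1$ in place of $\eta$.*

*Proof.* (i) We may fix $R$, since it ranges over a countable set. The valuations of the rates are then fixed. Repeat the argument leading to (6.4), with $P=P_{s,x,u}$ and with the rates $\xi_j\varepsilon^{v(q_j)}$ in place of (6.3). The polynomials $Q_0$ now depend only on $R$ and on the valuations.

Let $\xi$ be the vector of leading coefficients of $q$, and suppose that no $Q_0$ vanishes at $\xi$. Then $P_{s,x,u}(q')$ has the sign of $P_{s,x,u}(q)$ for all $q'\equiv_1q$. By (6.2), the algorithm finds the true sign of every $h^u_x(w^s)$. By part 5 it stops, and its last policy is optimal.

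We must show that the exceptional set is negligible. Let $\mu>0$ be the leading coefficient of $\lambda$. The leading coefficients of the data are affine coordinates on the space $V$ defined by one equation for each pair $(x,u)$:

$$\xi^u_{x\bot}+\xi^u_{x\top}=\mu\ \text{ if } v(c^u_x)=\ell,\qquad \xi^u_{x\bot}=\mu\ \text{ otherwise.}$$

By (5.3), $Q_0$ is homogeneous in the variables of each pair $(x,u)$. If it vanished on $V$, then by rescaling it would vanish wherever all the left sides above are nonzero, and so it would be the zero polynomial. Hence its zeros form a null subset of $V$.

(ii) For the rates (2.3) we have $A^s=(1+\lambda)I-m^s$, and the last column in (5.3) consists of costs. In each row, the first $n$ entries sum to $\lambda$. Add columns $2,\dots,n$ to the first column. This shows that $P_{s,x,u}=\lambda N_{s,x,u}$, where $N_{s,x,u}$ is a polynomial in $\varepsilon$ of degree at most $(n-1)D+d=\eta-1$. In the same way $\det A^s=\lambda M_s$, with $M_s$ a polynomial. Thus

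$$h^u_x(w^s)-h^{u'}_x(w^s)=(N_{s,x,u}-N_{s,x,u'})/M_s$$

is zero or has valuation less than $\eta$. It has no term of negative order, because $0\le w^s\le R$. This proves the first assertion.

If $s$ is not optimal, some $h^u_x(w^s)$ is negative. Switch this single control. By (5.1) and the bound $G_{xx}\ge1/A_{xx}\ge1/(1+\lambda)$,

$$w^s_x-w^*_x\ \ge\ |h^u_x(w^s)|/(1+\lambda).$$

So $v(w^s_x-w^*_x)<\eta$. Since $v(w^*_x)\ge0$, this excludes $w^s\equiv_\eta w^*$.

(iii) Take the states $0,\dots,n-1$, and put $x=n-1$. Under control 1, state $0$ is absorbing and each state $i\ge1$ leads to $i-1$. Control 2 differs from control 1 only at $x$. There it leads to $x$ or to $0$, each with probability $1/2$.

Define real numbers $t_i$ by

$$T(\beta)=\frac{(-1)^n+(1-\beta)^{n-1}}{1-\beta/2}=\sum_{i=0}^{n-2}t_i\beta^i.$$

This is a polynomial because the numerator vanishes at $\beta=2$. Choose a real $K>\max(1,|t_0|,\dots,|t_{n-2}|)$, and put

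$$c^1_0=K\lambda,\qquad c^1_{x-i}=K\lambda+t_i\varepsilon^d\quad(0\le i\le n-2),\qquad c^2_x=K\lambda+(-1)^n\varepsilon^d.$$

Let $s$ use control 1 everywhere, and let $\beta=1/(1+\lambda)$. Then $w^s_0=K$ and $w^s_x=K+\varepsilon^d\beta\,T(\beta)$. Hence

$$h^2_x(w^s)=\varepsilon^d\big[(-1)^n-(1-\beta/2)\,T(\beta)\big]=-\varepsilon^d\Big(\frac{\lambda}{1+\lambda}\Big)^{n-1}.$$

This is negative, and its valuation is $d+\ell(n-1)=\eta-1$. So $s$ is not optimal, although the orders $0,\dots,\eta-2$ show no improvement.

Finally, $w^s-w^*$ vanishes except at $x$, where it equals $-h^2_x(w^s)/(\lambda+1/2)$. Since $v(w^*_x)=0$, we have $w^s\equiv_{\eta-1}w^*$. ∎

**Remarks.**

1. The precision in Theorem 3 is within one term of the best possible. With one state and one control, $w^*=c/\lambda$, so $p$ terms of $c$ must be read. We do not know whether the extra random term can always be avoided.

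2. The window in (2.5) has to move. Take one state and two controls, with costs $2\lambda$ and $(2-\varepsilon^{p-1})\lambda$. The costs of the two policies differ in their $p$-th significant term, but their Hamiltonians first differ at order $\ell+p-1$. A window which starts at order zero, as in [15], therefore needs at least $\ell+p$ terms.

3. The $\xi_j$ may be drawn independently and uniformly in $\{1,\dots,L\}$. A nonzero polynomial of degree $\delta$ vanishes at such a point with probability at most $\delta/L$ (Schwartz [16]). So integers of $Cn\log(2|\mathcal U|)$ bits give $\Pi(\xi)\ne0$ with probability at least $1/2$. A bad draw never produces a wrong answer: either the algorithm stops and Theorem 3 (ii) applies, or a policy is repeated and one draws again.
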